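# Sharp regret bounds for Poisson empirical Bayes estimation of sums of random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Favaro, Fortini and Jana recently bounded the regret of minimum-distance empirical Bayes estimates of sums of random variables in Poisson mixtures. For the total-intensity sum, their bounds for regular procedures require light tails and a separate training sample, and exceed the minimax rate by logarithmic factors. We remove all three limitations for the unconstrained nonparametric maximum likelihood estimate. It attains the parametric rate, with the efficient constant, under a mild local condition that places no restriction on the tails. Every mixing distribution with a nonzero absolutely continuous part satisfies this condition. For estimates constrained to an arbitrary convex class, we determine the worst-case logarithmic loss exactly, and show that it also bounds the loss for general utility functions. For the above-average sum, we raise the minimax lower bound from $n/\sqrt N$ to $n(\log\log N/\log N)^2$ under unchanged hypotheses, where $n$ is the number of summands and $N$ the total sample size. Minimum-distance estimates attain this rate when the training and main samples have comparable sizes.

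## 1 Introduction

### 1.1 Problem setting

Let $\theta_1,\dots,\theta_n$ be drawn independently from an unknown distribution $G^*$ on $\mathbb R_+$, and let $X_i$ be a Poisson count with mean $\theta_i$. Only the counts are observed. Their probability mass function is $f_{G^*}$, where
$$f_G(x)=\int\pi_\theta(x)\,G(d\theta),\qquad \pi_\theta(x)=e^{-\theta}\theta^x/x!.$$
An independent training sample of $m$ counts may also be available, and we put $N=m+n$. The target is $S_n=\sum_{i\le n}u(X_i,\theta_i)$ for a given utility function $u$. The *total-intensity sum* has $u(x,\theta)=\theta I(x\le\kappa)$, with $\kappa\in\mathbb Z_+$ fixed. The *above-average sum* has $u(x,\theta)=I(x>\theta)$.

Write $u_G(x)=\mathbb E_G[u(X,\theta)\mid X=x]$, with $u_{\delta_0}(x)=u(x,0)$. The oracle Bayes estimate under $G$ is $\hat S_n(G)=\sum_{i\le n}u_G(X_i)$. The regret of an estimate $\hat S$ and the minimax regret over a class $\mathcal C$ are
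$$R(\hat S,G)=\frac1n\,\mathbb E_G\big(\hat S-\hat S_n(G)\big)^2,\qquad \mathfrak R(\mathcal C)=\inf_{\hat S}\sup_{G\in\mathcal C}R(\hat S,G),$$
where $\hat S$ may use all $N$ counts.

### 1.2 Background on empirical Bayes

Robbins (1988) introduced the "$u,v$" estimates of such sums, and Zhang (2005) proved their asymptotic efficiency. Favaro, Fortini and Jana (2026), henceforth FFJ, developed a finite-sample theory for the plug-in estimate $\hat S_n(\hat G)$, with $\hat G$ a minimum-distance estimate computed from the training sample.

For the total-intensity sum, Theorem 4.2 of FFJ bounds the regret by a multiple of
$$\frac nm\,\frac{\log m}{\log\log m}\quad\text{(compact support)},\qquad \frac nm\,(\log m)^3\quad\text{(subexponential tails)}. \tag{1.1}$$
Their lower bound has order $n/N$, and they ask whether the gap is intrinsic. For the above-average sum they prove a lower bound of order $n/\sqrt N$, and upper bounds under additional stability conditions. For general utilities they prove consistency, with a rate only on a known finite support.

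The closest other work concerns the probabilities fitted by the nonparametric maximum likelihood estimate (NPMLE). Lambert and Tierney (1984) showed that these are asymptotically equivalent to the empirical frequencies when $G^*$ has infinite support with a known upper bound and satisfies a condition at zero; see also Böhning and Patilea (2005). Zhang and Volgushev (2026) obtained parametric rates for finitely supported $G^*$ on a known compact set. For arbitrary $G^*$, Han, Martínez León and Qian (2026, Theorem 1.3) bounded the squared Hellinger risk on a fixed window by $C(\log m)^5/m$. This is the best bound without tail conditions that we know of.

### 1.3 Preview of our contributions

Our main result, Theorem 4.1, concerns the total-intensity sum. We fit the unconstrained NPMLE to all $N$ counts, and allow $m=0$. Under a local richness condition on $G^*$, and with arbitrary tails, the regret is
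$$\frac nN\,\{V_\kappa(G^*)+o(1)\},$$
where $V_\kappa(G^*)$ is the regret of the "$u,v$" estimate. This matches the order of the FFJ lower bound. Without the richness condition, we lose a factor of at most $\log N(\log\log N)^3$. The proof rests on a local Hellinger bound that, on fixed windows, lowers the exponent of Han, Martínez León and Qian from $5$ to $1+o(1)$.

We also answer the question of FFJ under their own hypotheses, which allow the estimate to be constrained to any convex class. The factor $(\log m)^3$ in (1.1) can be replaced by $\log m$, and after this replacement neither bound can be improved. Up to an additive constant, the same factors bound the loss relative to the minimax regret for general utilities.

Finally, we find the minimax rate of the above-average sum under a local mass bound. For $m\asymp n$ it is $n(\log\log n/\log n)^2$ with compact support, and $n(\log\log n)^2/\log n$ with subexponential tails.

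### 1.4 Organization of the paper

Section 2 treats estimation of the mixture. Section 3 treats general utilities, and Sections 4 and 5 the two particular sums. Section 6 lists what remains open. All proofs are in the appendices.

## 2 Constrained and unconstrained minimum-distance estimation

### 2.1 Estimation of the mixing distribution

Let $H^2(f,g)=\sum_x(\sqrt{f(x)}-\sqrt{g(x)})^2$. Let $\mathcal P[0,h]$ be the set of distributions on $[0,h]$, and let $\mathsf{SubE}(s)$ be the set of those with $G((t,\infty))\le2e^{-t/s}$ for all $t>0$. A class $\mathcal C$ is always convex and weakly closed. Samples used for fitting have size at least $16$. We consider two settings.

| Setting | Class | $\ell_m$ | $\sigma_m$ |
|---|---|---|---|
| compact | $\mathcal C\subseteq\mathcal P[0,h]$ | $\log m/\log\log m$ | $\log m/\log\log m$ |
| subexponential | $\mathcal C\subseteq\mathsf{SubE}(s)$ | $\log m$ | $\sqrt{\log m}$ |

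Let $\hat p_m$ be the empirical distribution of the training sample. Let $d$ satisfy Assumptions 2.1–2.2 of FFJ, as the Kullback–Leibler, squared Hellinger and chi-squared divergences do. The *regular* estimate $\hat G_{d,m}$ minimizes $d(\hat p_m\|f_G)$ over $\mathcal C$. The *coarsened* estimate $\tilde G^{(T)}_{d,m}$ does so after all values above $T$ are pooled into one cell. Write $H_T$ for the Hellinger distance after pooling. In either setting, Theorem 2.1 and Lemmas 2.1–2.2 of FFJ, which build on Jana, Polyanskiy and Wu (2025), show that both estimates exist and that, for $G^*\in\mathcal C$,
$$\mathbb EH^2(f_{\hat G_{d,m}},f_{G^*})\le C\frac{\ell_m}m,\qquad \mathbb EH_T^2(f_{\tilde G^{(T)}_{d,m}},f_{G^*})\le C\frac{T+2}m. \tag{2.1}$$
Throughout, $c$ and $C$ are positive constants that do not depend on the sample sizes.

The *unconstrained NPMLE* $\hat G_m$ maximizes the likelihood over all distributions on $\mathbb R_+$. It exists and satisfies
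$$\sum_x\frac{\hat p_m(x)}{f_{\hat G_m}(x)}\,\pi_\theta(x)\le1\quad\text{for all }\theta\ge0,\quad\text{with equality }\hat G_m\text{-almost everywhere} \tag{2.2}$$
(Simar, 1976; Lindsay, 1983). The ratio is read as zero when $\hat p_m(x)=0$.

### 2.2 Finite-sample guarantees without tail conditions

**Assumption 2.1** (Local richness). There is $A\ge2$ such that, for every $k\ge1$, the interval $[0,A]$ contains $k$ Borel sets whose $G^*$-masses and mutual distances are all at least $\exp(-A^k)$.

The assumption says nothing about $G^*$ outside $[0,A]$. It holds whenever $G^*$ has a nonzero absolutely continuous part. Indeed, take a bounded set of positive Lebesgue measure on which the density is bounded below, cut it into $2k$ consecutive pieces of equal measure, and keep every second piece. It also holds for many discrete distributions, such as $\sum_{j\ge1}2^{-j}\delta_{2^{-j}}$.

Put $\lambda_m=\log m\,(\log\log m)^3$.

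**Theorem 2.1.**

(a) *There is an absolute constant $C$ such that, for every $G^*$ on $\mathbb R_+$ and every $T\ge0$,*
$$\mathbb E\sum_{x\le T}\Big(\sqrt{f_{\hat G_m}(x)}-\sqrt{f_{G^*}(x)}\Big)^2\le C\,\frac{T+\lambda_m}m.$$

(b) *Under Assumption 2.1, for every $x\in\mathbb Z_+$,*
$$\mathbb E\big(f_{\hat G_m}(x)-\hat p_m(x)\big)^2\le\frac{C_{A,x}}{m(\log m)^2}.$$

Appendix A contains the proof. For $T$ a large multiple of $\log m$, part (a) is optimal up to $(\log\log m)^3$, since the minimax squared Hellinger risk over $\mathsf{SubE}(s)$ already has order $\log m/m$ (Polyanskiy and Wu, 2021). Han, Martínez León and Qian (2026) obtain $C\sqrt T(\log m)^5/m$ for $T\ge1$. Their bound is better on very long windows, and it also covers arbitrary intervals and approximate maximizers.

We share their strategy of perturbing the mixing distribution locally and controlling the boundary effect by a functional inequality. Related inequalities are due to Jiang and Zhang (2009), Shen and Wu (2022), and Chen and Wu (2026). Our argument is deterministic up to a final moment calculation. It derives the functional inequality from a weighted resolvent estimate in the style of Combes and Thomas (1973). Part (b) extends the phenomenon found by Lambert and Tierney (1984) to arbitrary tails.

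## 3 Finite-sample guarantees for general utility functions

Suppose that $u(X,\theta)$ is integrable under each $G\in\mathcal C$, and that
$$\sum_xf_G(x)\,u_{G'}(x)^2\le B^2\qquad\text{for all }G,G'\in\mathcal C. \tag{3.1}$$
Put $U(G)=\mathbb E_Gu(X,\theta)$ and
$$\omega(\epsilon)=\sup\{|U(G)-U(G')|:\ G,G'\in\mathcal C,\ H(f_G,f_{G'})\le\epsilon\}.$$

**Theorem 3.1.** *In either setting, assume (3.1), and let $\bar R=\sup_{G\in\mathcal C}R(\hat S_n(\hat G_{d,m}),G)$.*

(a) *We have*
$$\frac n{16}\,\omega\Big(\frac1{2\sqrt N}\Big)^2-B^2\ \le\ \mathfrak R(\mathcal C)\ \le\ \bar R\ \le\ C\Big\{B^2+B^2\frac{n\ell_m}m+n\,\omega\Big(\sqrt{\frac{\ell_m}m}\Big)^2\Big\}.$$

(b) *If $m\ge n$, then $\bar R\le C\ell_m\{B^2+\mathfrak R(\mathcal C)\}$.*

(c) *If $|u|\le1$ and $|u(x,\theta)-u(x,\theta')|\le|\theta-\theta'|^\alpha$ for some $\alpha\in(0,1]$, then $\bar R\le C(1+n\sigma_m^{-2\alpha})$.*

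*The constants depend only on $d$ and on $h$ or $s$.*

See Appendix B for the proof, which adapts the modulus-of-continuity method of Donoho and Liu (1991); see also Polyanskiy and Wu (2019). Part (c) supplies explicit rates for the consistency result in Theorem 3.1(a) of FFJ. For compact support and $\alpha=1$, it corresponds to the Wasserstein rate of Miao et al. (2024). Theorem 4.2 below, with $m=n$, shows that the factor $\ell_m$ in (b) cannot be reduced.

## 4 Finite-sample guarantees for the total-intensity sum

Here $u_G(x)=\theta_G(x)I(x\le\kappa)$, where $\theta_G(x)=(x+1)f_G(x+1)/f_G(x)$ and $\theta_{\delta_0}=0$. We use the nondegeneracy condition of FFJ,
$$\min_{x\le\kappa}f_G(x)\ge b>0. \tag{4.1}$$
Every $G\neq\delta_0$ satisfies it for some $b$.

### 4.1 Minimax lower bound

Fix $c_*,\epsilon_0>0$ and $a_1,a_2$ with $(1+\epsilon_0)^2<a_1<a_2\le3$ and $c_*\epsilon_0\le1/2$. Let $\mathcal F$ consist of $Q=\mathrm{Unif}[a_1,a_2]$ and the distributions
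$$G_J=(1-c_*|J|)\,Q+c_*|J|\,\mathrm{Unif}(J),\qquad J=[1-\epsilon,1]\text{ or }[1,1+\epsilon],\quad0<\epsilon\le\epsilon_0.$$
Theorem 4.1 of FFJ states that $\mathfrak R(\mathcal C)\ge cn/N$ for large $n$ whenever $\mathcal C\supseteq\mathcal F$. This is our benchmark.

### 4.2 Finite-sample upper bounds

Let $\hat G$ be the unconstrained NPMLE computed from $M$ counts. These are either the training sample ($M=m$) or both samples together ($M=N$, with $m=0$ allowed). Define
$$\hat S^{\rm ML}=\sum_{i\le n}\min\{\theta_{\hat G}(X_i),M\}\,I(X_i\le\kappa).$$
The cap at $M$ acts with exponentially small probability. It serves only to keep the mean squared error finite under arbitrary tails. Let
$$V_\kappa(G)=\mathbb E_G\big[\{XI(X\le\kappa+1)-\theta_G(X)I(X\le\kappa)\}^2\big].$$

**Theorem 4.1.** *Let $G^*$ be a distribution on $\mathbb R_+$.*

(a) *If $G^*$ satisfies (4.1), then $R(\hat S^{\rm ML},G^*)\le C_{\kappa,b}\,n\lambda_M/M$.*

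(b) *If $G^*$ satisfies Assumption 2.1, then*
$$\Big|\frac Mn\,R(\hat S^{\rm ML},G^*)-V_\kappa(G^*)\Big|\le C_{\kappa,A}\Big(\frac1{\log M}+\frac1{\sqrt n}\Big).$$
*In particular, $R(\hat S^{\rm ML},G^*)\le C_{\kappa,A}\,n/M$.*

We prove this in Appendix C.1. The class $\{G:G\ge Q/2\}$ contains $\mathcal F$, and its members satisfy Assumption 2.1 with a common $A$. Hence, for every large $A$, the pooled NPMLE attains the minimax order $n/N$ over the distributions satisfying that assumption. Moreover, $V_\kappa(G^*)$ is exactly the regret of the "$u,v$" estimate $\sum_iX_iI(X_i\le\kappa+1)$, which is efficient when $m=0$ (Zhang, 2005, Theorem 2.5).

### 4.3 Constrained procedures

**Theorem 4.2.** *Consider either setting.*

(a) *If (4.1) holds throughout $\mathcal C$, then for $G^*\in\mathcal C$ and $T\ge\kappa+1$,*
$$R(\hat S_n(\hat G_{d,m}),G^*)\le C\frac{n\ell_m}m,\qquad R(\hat S_n(\tilde G^{(T)}_{d,m}),G^*)\le C\frac{nT}m.$$

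(b) *Let $d$ be the Kullback–Leibler divergence. For every $\kappa$ and every $h$ or $s$, there are a fixed class $\mathcal C$ satisfying (4.1) and a fixed $G_0\in\mathcal C$ such that, for all $n$ and all large $m$,*
$$R(\hat S_n(\hat G_{d,m}),G_0)\ge c\,\frac{n\ell_m}m.$$

The proof is in Appendix C.2. The logarithmic gap of FFJ is therefore unavoidable for regular procedures over general convex classes. The distribution $G_0$ in (b) is uniform or exponential, so Theorem 4.1(b) applies to it. The loss at $G_0$ is thus caused entirely by the constraint.

## 5 Finite-sample guarantees for the above-average sum

For $\Lambda>0$, let $\mathcal M(\Lambda)$ be the set of $G$ such that $G((x-\delta,x+\delta))\le\Lambda\delta$ for all integers $x\ge1$ and all $\delta\in(0,1]$. This is the local mass bound in Assumption 5.1 of FFJ, imposed at the positive integers.

### 5.1 Minimax lower bounds

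**Theorem 5.1.** *The following hold for all $n\ge1$ and $m\ge0$ with $N$ large enough.*

(a) *If $\mathcal C\supseteq\mathcal F$, then $\mathfrak R(\mathcal C)\ge c\,n(\log\log N/\log N)^2$.*

(b) *If $\mathcal C=\mathsf{SubE}(s)\cap\mathcal M(\Lambda)$, then $\mathfrak R(\mathcal C)\ge c\,n(\log\log N)^2/\log N$.*

Appendix D.1 gives the proof. Part (a) has the hypotheses of Theorem 5.1 of FFJ. Their bound shows that bounded regret requires $N\ge cn^2$, whereas ours shows that it requires $N\ge\exp(c\sqrt n\log n)$. Logarithmic rates, and the oscillating perturbations that produce them, are classical in the estimation of mixing distributions (Zhang, 1995). The additional work here is to build such perturbations inside the closed convex hull of $\mathcal F$ for (a), and at about $\log\log N$ integers simultaneously for (b).

### 5.2 Finite-sample upper bounds

**Theorem 5.2.** *If $G^*\in\mathcal C\cap\mathcal M(\Lambda)$, then*
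$$R(\hat S_n(\hat G_{d,m}),G^*)\le C+Cn\begin{cases}(\log\log m/\log m)^2&\text{in the compact setting},\\ (\log\log m)^2/\log m&\text{in the subexponential setting}.\end{cases}$$

This is proved in Appendix D.2. The mass bound is required only of $G^*$, and the self-normalized representation assumed by FFJ is not needed. The closed convex hull of $\mathcal F$ lies in $\mathcal P[0,3]\cap\mathcal M(\Lambda)$ for some $\Lambda$. Both parts of Theorem 5.1 are therefore sharp when $m\asymp n$.

## 6 Concluding remarks

Two questions remain. First, we have not determined whether the factor $\lambda_M$ in Theorem 4.1(a) can be removed uniformly over distributions that violate Assumption 2.1, such as those with locally finite support. Second, Section 5 identifies the minimax rates but not their leading constants.

## Appendix A. Proofs of Section 2

Write $L=\log m$ and $\nabla g(x)=g(x+1)-g(x)$. Stirling's bounds and $\log t\le t-1$ give
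$$\pi_\theta(x)\le e^{-(\sqrt\theta-\sqrt x)^2}\quad(x\ge0),\qquad\frac1{e\sqrt x}\le\pi_x(x)\le\frac1{\sqrt x}\quad(x\ge1). \tag{A.1}$$
The Laguerre polynomials $\mathsf L_x$ form an orthonormal basis of $L^2(e^{-t}dt)$, so $\mathcal Ug=\sum_xg(x)\mathsf L_x$ is a unitary map from $\ell^2(\mathbb Z_+)$ onto that space. They satisfy $|\mathsf L_x(t)|\le e^{t/2}$ and $\sum_x\pi_\theta(x)\mathsf L_x(t)=J_0(2\sqrt{\theta t})$, where $J_0$ is the Bessel function (Szegő, 1975, (7.21.3) and (5.1.16)). Thus, for a finite signed measure $\mu$,
$$\mathcal Uf_\mu(t)=\int J_0(2\sqrt{\theta t})\,\mu(d\theta),\qquad|J_0|\le1. \tag{A.2}$$
Let $\mathcal L$ be the nonnegative self-adjoint operator that $\mathcal U$ carries to multiplication by $t$. Finitely supported sequences form a core for $\mathcal L$, because polynomials are dense in $L^2((1+t^2)e^{-t}dt)$. For such sequences, the three-term recurrence gives
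$$\langle\mathcal L\varphi,\varphi'\rangle=\sum_x(x+1)\nabla\varphi(x)\overline{\nabla\varphi'(x)}. \tag{A.3}$$

### A.1 Preliminary lemmas

All constants in this subsection are absolute.

**Lemma A.1.** *Let $q=f_G+f_{G'}+1/m$ for probability measures $G,G'$. Let $g=f_\mu$ for a signed measure $\mu$ with $|\mu|(\mathbb R_+)\le2$. Suppose that $1\le w(x)\le m^2$ and $1\le w(x+1)/w(x)\le1+3/(x+1)$. Then*
$$\sum_x(x+1)(\nabla g)^2\frac wq\le C\lambda_m\sum_xg^2\frac wq+\frac Cm.$$

*Proof.* *Regularity of $q$.* We have $(x+1)\nabla\pi_\theta(x)=(\theta-x-1)\pi_\theta(x)$. With $y=|\sqrt\theta-\sqrt x|$, also $|\theta-x-1|\le2y\sqrt x+y^2+1$. If $y^2\le2L$, this is at most $C\sqrt{L(x+L)}$. If $y^2>2L$, its product with $\pi_\theta(x)$ is at most $C\sqrt{x+1}/m$, by (A.1). Integrating against $G+G'$ gives
$$(x+1)|\nabla q(x)|\le C\sqrt{L(x+L)}\,q(x). \tag{A.4}$$
Choose an integer $x_0\asymp L$ such that $|\nabla q|\le q/2$ for $x\ge x_0$.

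For $x<x_0+L$, (A.4) gives $(x+1)/q(x)\le CL/q(x+1)$. Since $(\nabla g)^2\le2g(x)^2+2g(x+1)^2$, these values of $x$ contribute at most $CL\sum g^2w/q$.

For the remaining values, put $\tilde q(x)=q(x)+\min(1,e^{x_0-x})$ and $\rho=w/\tilde q$. The ratio $\tilde q(x+1)/\tilde q(x)$ always lies in $[1/4,4]$. For $x>2(x_0+L)$ it differs from $1$ by at most $C\sqrt{L/(x+1)}$, by (A.4) and $e^{x_0-x}\le e^{-x/2}q(x)$. Hence, for all $x$,
$$\tfrac14\le\rho\le m^3,\qquad\rho(x+1)\asymp\rho(x),\qquad(x+1)(\nabla\rho)^2\le CL\rho^2. \tag{A.5}$$
Let $\langle\cdot,\cdot\rangle_\rho$ be the inner product with weight $\rho$, and let $\mathcal E(\varphi)=\sum(x+1)|\nabla\varphi|^2\rho$. We have $\tilde q\ge q$ everywhere, and $\tilde q\le2q$ for $x\ge x_0+L$. It therefore suffices to prove
$$\mathcal E(g)\le C\lambda_m\|g\|_\rho^2+C/m. \tag{A.6}$$

*Resolvent estimate.* Insert $\nabla(\rho\varphi)(x)=\rho(x)\nabla\varphi(x)+\varphi(x+1)\nabla\rho(x)$ in (A.3). Cauchy–Schwarz and (A.5) give
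$$|\langle\mathcal L\varphi,\varphi\rangle_\rho-\mathcal E(\varphi)|\le\beta\,\mathcal E(\varphi)^{1/2}\|\varphi\|_\rho,\qquad\beta=C\sqrt L. \tag{A.7}$$
This extends from the core to the domain of $\mathcal L$, because $\mathcal E(\varphi)\le m^3\langle\mathcal L\varphi,\varphi\rangle$.

Put $k=\lceil3L\rceil$, and choose $\gamma\asymp\sqrt L$ with $\gamma\ge2\beta$ and $4\gamma^2\ge e(2k+2)$. If $\operatorname{Im}z=\gamma$ and $y\ge0$, then $|z^2-y^2|=|z-y||z+y|\ge\gamma\max(|z|,y)$. Taking $\|\varphi\|_\rho=1$ and $y^2=\mathcal E(\varphi)$, we obtain from (A.7) that $|\langle(z^2-\mathcal L)\varphi,\varphi\rangle_\rho|\ge\gamma|z|/2$. The resolvent exists because $z^2\notin[0,\infty)$, and so
$$\|(z^2-\mathcal L)^{-1}\|_\rho\le\frac2{\gamma|z|}.$$

*Spectral cutoff.* Let $\psi(z)=z^2\{1-\tanh^{2k}(z/(2\gamma))\}$. On the strip $|\operatorname{Im}z|\le\gamma$, this function is even and analytic, and $|\tanh(z/(2\gamma))|\le1$. Since $1-\tanh^2=\operatorname{sech}^2$,
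$$|\psi(z)|\le|z|^2\min\{2,\ Cke^{-|\operatorname{Re}z|/\gamma}\}.$$
Cauchy's formula on the strip and the spectral theorem yield
$$\psi(\sqrt{\mathcal L})=\frac i\pi\int_{\operatorname{Im}z=\gamma}z\psi(z)(z^2-\mathcal L)^{-1}dz.$$
Consequently,
$$\|\psi(\sqrt{\mathcal L})\|_\rho\le\frac1\gamma\int_{\mathbb R}|\psi(t+i\gamma)|\,dt\le C\gamma^2(\log k)^3\le C\lambda_m.$$
By (A.2), $|\mathcal Ug|\le2$, so $g$ is in the domain of $\mathcal L$. Using $\tanh y\le y$,
$$\|\mathcal Lg-\psi(\sqrt{\mathcal L})g\|_\rho^2\le4m^3\int_0^\infty t^2\Big(\frac t{4\gamma^2}\Big)^{2k}e^{-t}dt=\frac{4m^3(2k+2)!}{(4\gamma^2)^{2k}}\le8m^3e^{-2k}\le\frac8{m^3}.$$
Thus $\|\mathcal Lg\|_\rho\le C\lambda_m\|g\|_\rho+C/m$. Finally, (A.7) gives $\mathcal E(g)\le2\|\mathcal Lg\|_\rho\|g\|_\rho+\beta^2\|g\|_\rho^2$, which proves (A.6). ∎

Now write $f=f_{G^*}$, $\hat f=f_{\hat G_m}$, $p=\hat p_m$ and $q=f+\hat f+1/m$. Set
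$$r=1-p/\hat f,\qquad D(\theta)=\sum_xr(x)\pi_\theta(x).$$
By (2.2), $D\ge0$ and $D$ vanishes $\hat G_m$-almost everywhere. Taking $\theta=x$ in (2.2) gives
$$p(x)/\hat f(x)\le e\sqrt{x+1}. \tag{A.8}$$
For $a>0$, let $v(\theta)=a/(a+\theta)$ and $v_x=a/(a+x+1)$, so that $\sum_xv_x^2\le a$. Define
$$\Xi=\frac am+\sum_xv_x^2\,\frac{(p-f)^2}{f+1/m}.$$
The binomial fourth moment satisfies $\mathbb E(p-f)^4\le3(f+1/m)^2/m^2$. By Minkowski's inequality,
$$(\mathbb E\,\Xi^2)^{1/2}\le3a/m. \tag{A.9}$$

**Lemma A.2.** *There is an absolute constant $A_0\ge60$ such that, for $a\ge A_0\lambda_m$ and every sample,*
$$\sum_xv_x^2\frac{(f-\hat f)^2}q+\int v^2D\,dG^*\le C\,\Xi.$$

*Proof.* Let $g_j(x)=\int v^j\pi_\theta(x)\,d(G^*-\hat G_m)$ for $j=0,1,2$. Then $g_0=f-\hat f$ and
$$\int v^2D\,dG^*=\sum_xr\,g_2. \tag{A.10}$$

*Pointwise comparison.* Put $y=a+x+1$. If $|\theta-x-1|\le y/30$, then $|v(\theta)^j-v_x^j|\le v_x^j/10$. Otherwise $|\theta-x|\ge y/60$, and (A.1) gives $\pi_\theta(x)\le e^{-cy}\le1/(10my^3)$ once $A_0$ is large. So, for every probability measure $G$,
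$$\Big|\int v^j\pi_\theta(x)\,dG-v_x^jf_G(x)\Big|\le\frac{v_x^j}{10}\Big\{f_G(x)+\frac1{m(x+1)}\Big\}. \tag{A.11}$$
In particular, $|g_j-v_x^jg_0|\le v_x^jq/5$ and $|g_j|\le6v_x^jq/5$.

Let $\zeta=g_2-v_x^2g_0$. We claim that, with constants not depending on $A_0$,
$$rg_2\le-c\,v_x^2\frac{g_0^2}q+C\frac{\zeta^2}{v_x^2q}+Cv_x^2\Big\{\frac1m+\frac{(p-f)^2}{f+1/m}\Big\}. \tag{A.12}$$
Note that $g_0^2/q\le q$. There are three cases.

1. Suppose $f+\hat f\le20/m$. By (A.8) and (A.11),
$$rg_2\le g_2+\frac p{\hat f}\int v^2\pi_\theta(x)\,d\hat G_m\le Cv_x^2\Big(\frac1m+p\Big).$$
Here $q\le21/m$ and $p\le C/m+(p-f)^2/(f+1/m)$, which gives (A.12).
2. Suppose $f+\hat f>20/m$ and $\hat f\ge f/2$. Then $\hat f\le q\le4\hat f$ and $rg_2=-(g_0+p-f)(v_x^2g_0+\zeta)/\hat f$. Expanding and applying Young's inequality gives (A.12).
3. Suppose $f+\hat f>20/m$ and $\hat f<f/2$. Then $q\le2f$ and $g_0\ge3q/10$, so $g_2\ge v_x^2q/10$. Also $r\le-1+2|p-f|/f$. Hence $rg_2\le-v_x^2q/10+5v_x^2|p-f|$, and Young's inequality again gives (A.12).

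*Control of $\zeta$.* Define the finite quantities
$$M_j^2=\sum_xv_x^{2-2j}\frac{g_j^2}q\quad(j=0,1,2),\qquad E_j^2=\sum_xv_x^{2-2j}\frac{(g_j-v_xg_{j-1})^2}q\quad(j=1,2).$$
The identities $(a+\theta)v^j=av^{j-1}$ and $\theta\pi_\theta(x)=(x+1)\pi_\theta(x+1)$ give
$$g_j-v_xg_{j-1}=-\frac{(x+1)\nabla g_j}{a+x+1},\qquad\text{so}\qquad(g_j-v_xg_{j-1})^2\le\frac{(x+1)(\nabla g_j)^2}a.$$
To the terms of $E_j^2$ with $x\le m$, apply Lemma A.1 with $w(x)=v_{\min(x,m)}^{2-2j}$. The other terms total at most $9\sum_{x>m}v_x^2q\le27a/m$. Therefore
$$E_j^2\le\frac C{A_0}M_j^2+C\frac am.$$
Since $M_j\le M_{j-1}+E_j$, for large $A_0$ it follows that
$$\sum_x\frac{\zeta^2}{v_x^2q}\le(E_1+E_2)^2\le\frac C{A_0}M_0^2+C\frac am.$$
Sum (A.12) over $x$ and use (A.10). This gives $\int v^2D\,dG^*+(c-C/A_0)M_0^2\le C\Xi$, and the lemma follows by taking $A_0$ large. ∎

### A.2 Proof of Theorem 2.1

(a) Take $a=T+1+A_0\lambda_m$, so that $v_x\ge1/2$ for $x\le T$. Since $(\sqrt f-\sqrt{\hat f})^2\le(f-\hat f)^2/q+1/m$, the claim follows from Lemma A.2 and (A.9).

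(b) Take $a=A_0\lambda_m$, and let constants depend on $A$. We bound the Taylor coefficients of the entire function $F(z)=\sum_xr(x)z^x/x!$, which equals $e^\theta D(\theta)$ at $z=\theta\ge0$.

*A bound on discs.* Assumption 2.1 with $k=2$ gives $G^*([\eta,A])\ge\eta$ for $\eta=e^{-A^2}$. Hence
$$f(x)\ge e^{-A}\eta^{x+1}/x!. \tag{A.13}$$
By Lemma A.2 and the definition of $\Xi$,
$$|f-\hat f|+|p-f|\le C(x+1)\sqrt{\Xi q}. \tag{A.14}$$
If $f\ge1/m$ and $\hat f\ge f/2$, then $q\le5\hat f$, and so $|r|\le C(x+1)\sqrt{\Xi/f}$. In all other cases $1\le C(x+1)\sqrt{\Xi/f}$. This follows from $\Xi\ge1/m$ when $f<1/m$, and from (A.14) when $f\ge1/m$ and $\hat f<f/2$. Together with (A.8), we get $|r|\le C(x+1)^{3/2}\sqrt{\Xi/f}$ in every case. By (A.13), for every radius $R_0$,
$$\max_{|z|\le R_0}|F(z)|\le C_{R_0}\sqrt\Xi. \tag{A.15}$$

*Interpolation.* Let $k=\lceil\log L/(2\log A)\rceil$, so that $\sqrt L\le A^k\le A\sqrt L$. Lemma A.2 gives $\int_{[0,A]}F\,dG^*\le C\Xi$. Each of the $k$ sets in Assumption 2.1 therefore contains a point $t_i$ with $0\le F(t_i)\le Ce^{A^k}\Xi$.

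Let $P$ be the polynomial of degree below $k$ that interpolates $F$ at these points. For $|z|\le1$, Lagrange's formula gives
$$|P(z)|\le Ck(A+1)^ke^{kA^k}\,\Xi\le Cm^{1/4}\,\Xi.$$
Choose $R_0$ with $(A+1)/(R_0-A)=A^{-4}$. For $|z|\le1$, Hermite's remainder formula and (A.15) give
$$|F(z)-P(z)|=\Big|\frac1{2\pi i}\oint_{|\xi|=R_0}\frac{F(\xi)}{\xi-z}\prod_{j\le k}\frac{z-t_j}{\xi-t_j}\,d\xi\Big|\le CA^{-4k}\sqrt\Xi\le CL^{-2}\sqrt\Xi.$$
By Cauchy's estimate,
$$|\hat f(x)-p(x)|\le|r(x)|\le Cx!\,\big(m^{1/4}\,\Xi+L^{-2}\sqrt\Xi\big).$$
Now apply (A.9) and $\lambda_m\le CL^2$. ∎

## Appendix B. Proofs of Section 3

### B.1 A smoothing lemma

**Lemma B.1.** *In either setting, let $\sigma=\sigma_m$. There is a Markov kernel $\theta\mapsto\theta'$, acting on functions by $\mathcal S\varphi(\theta)=\mathbb E\varphi(\theta')$, with the following properties.*

(i) *$\mathbb E(\sqrt{\theta'}-\sqrt\theta)^2\le C/\sigma^2$ for every $\theta$.*

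(ii) *If $G,G'\in\mathcal C$ and $H(f_G,f_{G'})\le m^{-1/4}$, then $|\int\mathcal S\varphi\,d(G-G')|\le C\|\varphi\|_\infty/\sigma^2$.*

*Proof.* Assume $\|\varphi\|_\infty\le1$, and write $H=H(f_G,f_{G'})$.

*Compact setting.* Let $k=\lceil\sigma/8\rceil$. Let $Y$ have a Jackson density on $[-\pi,\pi]$, that is, an even trigonometric polynomial of degree at most $k$ with $\mathbb EY^2\le C/k^2$. For $\theta=h\sin^2(t/2)$, put $\theta'=h\sin^2((t+Y)/2)$. Property (i) is immediate.

The function $\mathcal S\varphi$ is an even trigonometric polynomial in $t$, hence a polynomial in $\theta$ of degree at most $k$. It is bounded by $1$ on $[0,h]$, so its coefficients have absolute sum at most $C^k$. For $j\le k$, Cauchy–Schwarz and $x^{2j}\le(2j)!\,e^x$ give
$$\Big|\int\theta^jd(G-G')\Big|=\Big|\sum_xx(x-1)\cdots(x-j+1)(f_G-f_{G'})\Big|\le CH\sqrt{(2k)!}.$$
Thus $|\int\mathcal S\varphi\,d(G-G')|\le C^kk!\,m^{-1/4}\le m^{-1/8+o(1)}$, which proves (ii).

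*Subexponential setting.* Let $Y\in\mathbb R^2$ have a Schwartz density whose Fourier transform vanishes outside the unit disc. Let $\mathbf e$ be independent and uniform on the unit circle. Put $\theta'=|\sqrt\theta\,\mathbf e+Y/\sigma|^2$, so that (i) holds.

Let $\varrho$ be the difference between the densities of $\sqrt\theta\,\mathbf e+Y/\sigma$ under $G$ and under $G'$. The characteristic function of $\sqrt\theta\,\mathbf e$ is $J_0(\sqrt\theta|\xi|)$. By Plancherel's theorem and (A.2),
$$\|\varrho\|_2^2\le C\int_0^{\sigma^2/4}|\mathcal U(f_G-f_{G'})|^2dt\le Ce^{\sigma^2/4}H^2\le Cm^{-1/4}.$$
Use Cauchy–Schwarz on the disc of radius $\sigma$ and Chebyshev's inequality outside it. This gives $\|\varrho\|_1\le C\sigma m^{-1/8}+C/\sigma^2$, which proves (ii). ∎

### B.2 Proof of Theorem 3.1

*Lower bound.* If $H(f_G,f_{G'})\le1/(2\sqrt N)$, the two laws of the data are within total variation distance $1/2$. By Le Cam's two-point bound, $\hat S/n$ estimates $U$ with mean squared error at least $(U(G)-U(G'))^2/8$ under one of them. On the other hand, $\hat S_n(G)/n$ has mean $U(G)$ and variance at most $B^2/n$, so
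$$\mathbb E_G(\hat S/n-U(G))^2\le2\{R(\hat S,G)+B^2\}/n,$$
and likewise under $G'$. The lower bound in (a) follows.

*Upper bound.* Write $\hat G=\hat G_{d,m}$, $H=H(f_{\hat G},f_{G^*})$ and $\delta=u_{\hat G}-u_{G^*}$. Given the training sample, the regret equals $n(\sum f_{G^*}\delta)^2+\operatorname{Var}\delta(X)$, and the variance is at most $4B^2$. Moreover,
$$\sum f_{G^*}\delta=U(\hat G)-U(G^*)+\sum(f_{G^*}-f_{\hat G})u_{\hat G}.$$
By Cauchy–Schwarz, the last sum is at most $2BH$ in absolute value. Hence
$$R(\hat S_n(\hat G),G^*)\le4B^2+8nB^2\,\mathbb EH^2+2n\,\mathbb E(U(\hat G)-U(G^*))^2. \tag{B.1}$$
For $t\in[0,1]$, the mixtures generated by $\frac12(G+G')\pm\frac t2(G-G')$ have squared Hellinger distance at most
$$t^2\sum\frac{(f_G-f_{G'})^2}{f_G+f_{G'}}\le2t^2H^2(f_G,f_{G'}).$$
Since $U$ is affine and $\mathcal C$ is convex,
$$\omega(\epsilon')^2\le\{1+2(\epsilon'/\epsilon)^2\}\,\omega(\epsilon)^2. \tag{B.2}$$
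Apply (B.2) with $\epsilon'=H$ and $\epsilon=\sqrt{\ell_m/m}$. Then (B.1) and (2.1) give the upper bound in (a). Part (b) follows from (a), (B.2) and $N\le2m$.

*Hölder utilities.* The function $\bar u(\theta)=\sum_xu(x,\theta)\pi_\theta(x)$ satisfies $|\bar u|\le1$ and $|\bar u(\theta)-\bar u(\theta')|\le3|\theta-\theta'|^\alpha$. Lemma B.1(i) gives $\mathbb E|\theta'-\theta|\le C(1+\sqrt\theta)/\sigma_m$. So $\int|\mathcal S\bar u-\bar u|\,dG\le C\sigma_m^{-\alpha}$ for $G\in\mathcal C$. By Lemma B.1(ii), $\omega(m^{-1/4})\le C\sigma_m^{-\alpha}$. Since $\sqrt{\ell_m/m}\le m^{-1/4}$, part (c) follows from (a). ∎

## Appendix C. Proofs of Section 4

Let $f=f_{G^*}$, and let $p_n$ be the empirical distribution of the main sample. For an estimate $\hat G$, put $\hat f=f_{\hat G}$. Define $\mathcal Ag(x)=(x+1)g(x+1)-\theta_{G^*}(x)g(x)$. Since $\mathcal Af=0$, whenever $\hat f>0$ on $\{0,\dots,\kappa\}$ we have
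$$\frac{\hat S_n(\hat G)-\hat S_n(G^*)}n=\sum_{x\le\kappa}\frac{p_n(x)}{\hat f(x)}\,\mathcal A(\hat f-f)(x). \tag{C.1}$$
This identity does not require $\hat G$ to be independent of the main sample. Write $|g|_*=\max_{x\le\kappa+1}|g(x)|$.

### C.1 Proof of Theorem 4.1

By (A.13), Assumption 2.1 implies (4.1), with $b$ depending only on $A$ and $\kappa$. We use Appendix A with $M$ in place of $m$ and with $a=A_0\lambda_M$. In particular, $p$ is the empirical distribution of the $M$ counts. Always $|\hat S^{\rm ML}-\hat S_n(G^*)|/n\le M+C$, so we may assume that $M$ is large.

Let $\Omega$ be the event that $p(x)\ge b/2$ for all $x\le\kappa$. Chernoff's bound gives $\mathbb P(\Omega^c)\le(\kappa+1)e^{-Mb/8}$, so the contribution of $\Omega^c$ is negligible in both parts. On $\Omega$, (A.8) gives $\hat f(x)\ge c$ for $x\le\kappa$. The cap is then inactive and (C.1) applies.

(a) On $\Omega$, (A.14) shows that the square of (C.1) is at most $C|\hat f-f|_*^2\le C\Xi$. Now use (A.9).

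(b) On $\Omega$, the right side of (C.1) equals
$$\sum_{x\le\kappa}\mathcal A(p-f)+\sum_{x\le\kappa}\frac{p_n}{\hat f}\,\mathcal A(\hat f-p)+\sum_{x\le\kappa}\frac{p_n-\hat f}{\hat f}\,\mathcal A(p-f).$$
The first sum is the average, over the $M$ counts, of the centered variable $XI(X\le\kappa+1)-\theta_{G^*}(X)I(X\le\kappa)$. It is bounded and has second moment $V_\kappa(G^*)/M$.

The second sum is at most $C|\hat f-p|_*$ in absolute value. By Theorem 2.1(b), this has $L^2$ norm at most $C/(\sqrt M\log M)$.

The third sum is at most $C|p-f|_*(|p_n-f|_*+\sqrt\Xi)$ in absolute value. By Cauchy–Schwarz, binomial fourth moments and (A.9), this has $L^2$ norm at most $CM^{-1/2}(n^{-1/2}+\sqrt{\lambda_M/M})$.

The triangle inequality in $L^2$ now gives
$$\Big|\sqrt{MR(\hat S^{\rm ML},G^*)/n}-\sqrt{V_\kappa(G^*)}\Big|\le C\Big(\frac1{\log M}+\frac1{\sqrt n}\Big).$$
Since $V_\kappa(G^*)\le C$, part (b) follows. ∎

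### C.2 Proof of Theorem 4.2

(a) Both $f$ and $\hat f$ satisfy (4.1), so the square of (C.1) is at most $C|\hat f-f|_*^2$. This is at most $CH^2(\hat f,f)$, and at most $CH_T^2(\hat f,f)$ when $T\ge\kappa+1$. Apply (2.1).

(b) *The class.* Let $G_0$ be uniform on $[0,h]$ or exponential with mean $s$. Write $f_0=f_{G_0}$, and let $\|\cdot\|$ be the norm of $L^2(f_0)$. For bounded $\psi$, put $z_\psi(x)=\mathbb E_{G_0}[\psi(\theta)\mid X=x]$, so that $(1+\psi)G_0$ generates the mixture $f_0(1+z_\psi)$.

The functions $1,\pi_\theta(0),\dots,\pi_\theta(\kappa+1)$ of $\theta$ are linearly independent. So there is a bounded $\psi_*$ with $\int\psi_*\,dG_0=0$ such that $z_*=z_{\psi_*}$ has norm $1$, vanishes on $\{0,\dots,\kappa\}$, and has $z_*(\kappa+1)=:2c_0>0$. Let $\mathcal C$ consist of the probability measures $(1+\psi)G_0$ with
$$|\psi|\le\tfrac12,\qquad z_\psi(x)=0\ \ (x\le\kappa),\qquad z_\psi(\kappa+1)\ge c_0\|z_\psi\|.$$
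This class is convex and weakly closed, contains $G_0$, satisfies (4.1), and lies in $\mathcal P[0,h]$ or $\mathsf{SubE}(s)$.

Write the fitted mixture as $f_0(1+\hat z)$. Given the training sample, the mean of (C.1) is $(\kappa+1)f_0(\kappa+1)\hat z(\kappa+1)$. The regret is therefore at least $cn\,\mathbb E\|\hat z\|^2$. It remains to show that $\|\hat z\|^2\ge c\ell_m/m$ with probability bounded away from zero.

*Feasible directions.* Consider $\psi(\theta)=\sum_{x\le k}\alpha_x\pi_\theta(x)$. Expand the polynomial $e^\theta\psi$ in Legendre polynomials on $[0,h]$, or in the polynomials $\mathsf L_j((2+1/s)\theta)$. This gives $|\alpha|_1\le\Gamma_k\|\psi\|_{L^2(G_0)}$, with $\Gamma_k=C^kk!$ or $\Gamma_k=C^k$ respectively. Also
$$\|\psi\|_{L^2(G_0)}^2=\sum_x\alpha_xf_0(x)z_\psi(x)\le|\alpha|_1\|z_\psi\|.$$
For $k=\lfloor c\ell_m\rfloor$ with $c$ small, it follows that
$$\|z_\psi\|_\infty\le\|\psi\|_\infty\le|\alpha|_1\le\Gamma_k^2\|z_\psi\|\le m^{1/8}\|z_\psi\|. \tag{C.2}$$
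Let $\mathcal V$ be the space of these $z_\psi$ for which $\int\psi\,dG_0=0$ and $z_\psi(x)=0$ for $x\le\kappa+1$. Its dimension is $j\asymp\ell_m$.

*Likelihood comparison.* Put $p=\hat p_m$, $\chi^2=\sum(p-f_0)^2/f_0$, and
$$Y=\max\Big\{\sum pz:\ z\in\mathcal V,\ \|z\|=1\Big\}\le\chi.$$
Then $Y$ is the length of an average of $m$ independent centered vectors in $\mathbb R^j$ with identity covariance. By (C.2), each vector has length at most $m^{1/8}$. Hence $\mathbb EY^2=j/m$ and $\mathbb EY^4\le4j^2/m^2$. The Paley–Zygmund inequality gives $\mathbb P(Y^2\ge j/(2m))\ge1/16$.

There is $K\le C\ell_m$ with $\mathbb P(X>K)\le m^{-2}$. The cells $x\le K$ contribute at most $(K+1)/m$ to $\mathbb E\chi^2$. With probability at least $1-1/m$ the other cells are empty, and they then contribute at most $m^{-2}$. Also $\sum pz_*$ has mean zero and variance $1/m$. So, for large $m$, with probability at least $1/32$,
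$$Y^2\ge\frac j{2m},\qquad\chi^2\le C\frac{\ell_m}m,\qquad\Big|\sum pz_*\Big|\le\frac Y2.$$

On this event, let $z'$ attain $Y$, and put $z=z_*+z'$ and $t=Y/20$. By (C.2) and $\|z\|\le2$, the mixture $f_0(1+tz)$ is generated by a member of $\mathcal C$. Moreover, $\sum pz\ge Y/2$ and $\sum pz^2\le\|z\|^2+\chi\|z\|_\infty\|z\|\le5$. Since $y-y^2\le\log(1+y)\le y$ for $|y|\le1/2$,
$$\frac{Y^2}{80}\le\sum p\log(1+tz)\le\sum p\log(1+\hat z)\le\sum(p-f_0)\hat z\le\chi\|\hat z\|.$$
Thus $\|\hat z\|^2\ge c\ell_m/m$ on this event. ∎

## Appendix D. Proofs of Section 5

Here $U(G)=\int\bar u\,dG$, where
$$\bar u(\theta)=\sum_{x>\theta}\pi_\theta(x)=\int_0^\theta\pi_t(\lfloor t\rfloor)\,dt-\sum_{1\le x\le\theta}\pi_x(x),\qquad\pi_t(\lfloor t\rfloor)\le\frac C{\sqrt{t+1}}. \tag{D.1}$$

### D.1 Proof of Theorem 5.1

**Lemma D.1.** *Let $N\ge2$. If $G_\pm\in\mathcal C$ generate mixtures at total variation distance $\tau\le N^{-2}$, then*
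$$\mathfrak R(\mathcal C)\ge\frac n8\big(|U(G_+)-U(G_-)|-2\tau\big)_+^2.$$

*Proof.* Let $q=\min(f_{G_+},f_{G_-})/(1-\tau)$ and $\delta=u_{G_+}-u_{G_-}$. Both laws of the data dominate $(1-\tau)^Nq^{\otimes N}\ge\frac12q^{\otimes N}$. For any estimate, the two regrets therefore sum to at least
$$\frac1{4n}\,\mathbb E_q\Big(\sum_{i\le n}\delta(X_i)\Big)^2\ge\frac n4\Big(\sum q\delta\Big)^2.$$
Finally, $|\sum qu_{G_\pm}-U(G_\pm)|\le\tau$, because $0\le u\le1$. ∎

#### D.1.1 Compact-support setting

We may assume $\epsilon_0\le1/2$. Let $k=\lceil3\log N/\log\log N\rceil$, and let $\eta>0$ be a small constant. For $|t|\le\pi/2$, define
$$P(t)=\Big(\frac{\sin kt}{k\sin t}\Big)^4\cos(8kt),\qquad\Gamma(1+\epsilon_0\sin t)=\frac\eta k\cos^3t\;P(t),\qquad\gamma=\Gamma'.$$
The ratio in parentheses is a trigonometric polynomial of degree $k-1$, bounded in absolute value by $\min\{1,C/(k|t|)\}$. By Bernstein's inequality, $|P^{(i)}(t)|\le Ck^i(1+k|t|)^{-2}$ for $i\le2$. Since
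$$\gamma=\frac\eta{k\epsilon_0}\big(\cos^2t\;P'-3\cos t\sin t\;P\big),$$
the function $\gamma$ is absolutely continuous and vanishes at $1\pm\epsilon_0$. For small $\eta$, also $\int|\gamma'|\le C\eta\le c_*$.

*Vanishing moments.* The integral $\int\Gamma(\theta)(\theta-1)^jd\theta$ is a multiple of $\int_{-\pi/2}^{\pi/2}\cos^4t\sin^jt\,P(t)\,dt$. For odd $j$, it vanishes by symmetry. For even $j<4k$, the integrand is $\pi$-periodic and equals $\cos(8kt)$ times a trigonometric polynomial of degree at most $4k+j<8k$, so the integral vanishes again. Hence $\gamma$ is orthogonal to all polynomials of degree at most $4k$.

*Membership in $\mathcal C$.* For $\theta\ne1$,
$$\gamma(\theta)=\int_0^{\epsilon_0}\big\{\gamma'(1-\epsilon)\,I(1-\epsilon\le\theta\le1)-\gamma'(1+\epsilon)\,I(1\le\theta\le1+\epsilon)\big\}\,d\epsilon.$$
We have $G_J-Q=c_*\{I(\theta\in J)\,d\theta-|J|Q\}$ and $\int\gamma=0$. Thus $\gamma\,d\theta=\int(G_J-Q)\,\Pi(dJ)$ for a signed measure $\Pi$ of total variation at most $1$. The distributions $G_\pm=Q+\int(G_J-Q)\,\Pi_\pm(dJ)$ are mixtures of members of $\mathcal F$. They therefore belong to $\mathcal C$, and $G_+-G_-=\gamma\,d\theta$.

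*Conclusion.* Expand $\pi_\theta$ at $\theta=1$ and use $\|\partial_\theta^k\pi_\theta\|_1\le2^k$. The vanishing moments give $\|f_{G_+}-f_{G_-}\|_1\le C/k!\le N^{-2}$ for large $N$. By (D.1) and integration by parts,
$$U(G_+)-U(G_-)\ge e^{-1}\Gamma(1)-\int|\Gamma|\ge\frac\eta{ek}-\frac C{k^2}.$$
Lemma D.1 proves (a). ∎

#### D.1.2 Subexponential setting

Let $\Phi$ be the characteristic function of a smooth even density supported on $\{1\le|\xi|\le2\}$. It is a real Schwartz function with $\Phi(0)=1$. Put
$$\beta=7+\frac4s,\qquad\epsilon=\frac1{2(3+\beta)},\qquad\sigma^2=\frac{6\log N}\epsilon,\qquad K=\Big\lfloor\frac s4\log\sigma\Big\rfloor.$$
For a small constant $\eta>0$ and $t\in\mathbb R$, let
$$\Gamma(t)=\frac\eta\sigma\sum_{x=1}^K\sqrt x\;\Phi\big(\sigma(t-\sqrt x)\big)\,e^{-\beta(t-\sqrt x)^2}.$$
Let $\nu_\pm$ be the images of $(\Gamma')_\pm\,dt$ under $t\mapsto t^2$. They have equal masses. Set $G_\pm=\nu_\pm+\{1-\nu_+(\mathbb R_+)\}\delta_0$.

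*Membership in $\mathcal C$.* For large $N$, the points $\sqrt1,\dots,\sqrt K$ are at least $1/\sigma$ apart. Hence
$$|\Gamma'(t)|\le C\eta\sum_{x\le K}\frac{\sqrt x\;e^{-\beta(t-\sqrt x)^2/2}}{(1+\sigma|t-\sqrt x|)^2}\le C\eta(1+|t|).$$
The first bound and $t^2\le2x+2(t-\sqrt x)^2$ give
$$\int e^{t^2/s}|\Gamma'|\,dt\le CK^{3/2}e^{2K/s}/\sigma\longrightarrow0.$$
So $G_\pm$ are probability measures in $\mathsf{SubE}(s)$. For an integer $y\ge1$ and $\delta\le1$, the set $\{|t^2-y|<\delta\}$ has length at most $4\delta/\sqrt y$, and $1+|t|\le3\sqrt y$ on it. The second bound then gives $G_\pm\in\mathcal M(\Lambda)$ for small $\eta$.

*Closeness of the mixtures.* For $|z|=2$,
$$\sum_y(f_{G_+}-f_{G_-})(y)\,z^y=-2(z-1)\int te^{(z-1)t^2}\Gamma(t)\,dt.$$
Write $\Phi$ as a mixture of exponentials with frequencies $\xi$, and for each $\xi$ shift the contour to $t+i\epsilon\sigma\operatorname{sign}\xi$. The exponential factors in the $x$th term then have modulus at most
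$$\exp\{-\epsilon\sigma^2+(3+\beta)\epsilon^2\sigma^2+3t^2-\beta(t-\sqrt x)^2\}\le\exp\{-\epsilon\sigma^2/2+6K-(t-\sqrt x)^2\}.$$
For large $N$, the generating function is thus at most $e^{-\epsilon\sigma^2/3}=N^{-2}$ in modulus. Cauchy's estimate gives $\|f_{G_+}-f_{G_-}\|_1\le2N^{-2}$.

*Separation.* By (D.1) and integration by parts,
$$U(G_+)-U(G_-)\ge\sum_{y\ge1}\pi_y(y)\{\Gamma(\sqrt y)-\Gamma(-\sqrt y)\}-C\int|\Gamma|.$$
By (A.1), the terms $x=y$ of $\Gamma(\sqrt y)$ contribute at least $\eta K/(e\sigma)$. In every other term $|\pm\sqrt y-\sqrt x|\ge1/(3\sqrt K)$, so the factor $\Phi$ is $O(\sqrt K/\sigma)$. Since $\sum_y\pi_y(y)e^{-\beta(\pm\sqrt y-\sqrt x)^2}\le C$, those terms total $O(K^2/\sigma^2)$. Also $\int|\Gamma|\le CK^{3/2}/\sigma^2$. Therefore
$$U(G_+)-U(G_-)\ge c\,\frac K\sigma\ge c\,\frac{\log\log N}{\sqrt{\log N}},$$
and Lemma D.1 proves (b). ∎

### D.2 Proof of Theorem 5.2

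Let $\sigma=\sigma_m$, and take $G\in\mathcal C$ with $H(f_G,f_{G^*})\le m^{-1/4}$. For an integer $x\ge1$, put
$$I_x(\theta)=I(\theta\ge x),\qquad W(\theta)=(1+\sigma|\sqrt\theta-\sqrt x|)^{-2}.$$
With $\theta'$ as in Lemma B.1, let $Z=1+\sigma|\sqrt{\theta'}-\sqrt\theta|$. Then $\mathbb EZ^2\le C$ and $Z^{-2}\le W(\theta')/W(\theta)\le Z^2$, so $\mathcal SW\asymp W$. Chebyshev's inequality gives $|I_x-\mathcal SI_x|\le CW$. By Lemma B.1(ii),
$$\int W\,dG\le C\int\mathcal SW\,dG\le C\int W\,dG^*+\frac C{\sigma^2}.$$
The local mass bound gives $G^*(|\sqrt\theta-\sqrt x|<t)\le C\sqrt x\,t$ when $3\sqrt x\,t\le1$, and the same bound is trivial for larger $t$. Thus $\int W\,dG^*\le C\sqrt x/\sigma$. Applying Lemma B.1(ii) to $I_x$, we conclude that
$$\Big|\int I_x\,d(G-G^*)\Big|\le\frac{C\sqrt x}\sigma. \tag{D.2}$$

For an integer $K\ge1$, (D.1) gives
$$\bar u(\min(\theta,K))=\varphi(\theta)-\sum_{x=1}^K\pi_x(x)I_x(\theta),$$
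where $|\varphi|\le C\sqrt K$ and $\varphi$ is $C$-Lipschitz in $\sqrt\theta$. By Lemma B.1, $|\int\varphi\,d(G-G^*)|\le C/\sigma+C\sqrt K/\sigma^2$. By (D.2) and (A.1), each jump contributes at most $C/\sigma$. The truncation at $K$ costs at most $(G+G^*)([K,\infty))$, to which (D.2) also applies. Altogether,
$$|U(G)-U(G^*)|\le\frac{CK}\sigma+2G^*([K,\infty)).$$
Take $K=\lfloor h\rfloor+1$ in the compact setting and $K=\lceil s\log\sigma\rceil+1$ in the subexponential setting.

By (2.1), the event $H(f_{\hat G_{d,m}},f_{G^*})>m^{-1/4}$ has probability at most $C\ell_m/\sqrt m$, and always $0\le U\le1$. Inequality (B.1) with $B=1$ completes the proof. ∎

## References

Böhning, D. and Patilea, V. (2005). Asymptotic normality in mixtures of power series distributions. *Scand. J. Statist.* 32, 115–131.

Chen, J. and Wu, Y. (2026). Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

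Combes, J.-M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* 34, 251–270.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19, 633–667.

Favaro, S., Fortini, S. and Jana, S. (2026). Poisson empirical Bayes estimation of sums of random variables via minimum-distance methods. arXiv:2610.07190.

Han, Y., Martínez León, U. and Qian, J. (2026). Local statistical adaptation of the nonparametric maximum likelihood estimator in mixture models. arXiv:2612.29396.

Jana, S., Polyanskiy, Y. and Wu, Y. (2025). Optimal empirical Bayes estimation for the Poisson model via minimum-distance methods. arXiv:2209.01328.

Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* 37, 1647–1684.

Lambert, D. and Tierney, L. (1984). Asymptotic properties of maximum likelihood estimates in the mixed Poisson model. *Ann. Statist.* 12, 1388–1399.

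Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* 11, 86–94.

Miao, Z., Kong, W., Vinayak, R. K., Sun, W. and Han, F. (2024). Fisher-Pitman permutation tests based on nonparametric Poisson mixtures with application to single cell genomics. arXiv:2106.03022.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

Robbins, H. (1988). The $u,v$ method of estimation. In *Statistical Decision Theory and Related Topics IV*. Springer.

Shen, Y. and Wu, Y. (2022). Empirical Bayes estimation: when does $g$-modeling beat $f$-modeling in theory (and in practice)? arXiv:2211.12692.

Simar, L. (1976). Maximum likelihood estimation of a compound Poisson process. *Ann. Statist.* 4, 1200–1209.

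Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

Zhang, C.-H. (1995). On estimating mixing densities in discrete exponential family models. *Ann. Statist.* 23, 929–945.

Zhang, C.-H. (2005). Estimation of sums of random variables: examples and information bounds. *Ann. Statist.* 33, 2022–2041.

Zhang, Y. and Volgushev, S. (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.
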